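# Secure Degrees of Freedom of $K$-User Gaussian Interference Channels with Malicious Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact sum secure degrees of freedom (d.o.f.) of the $K$-user Gaussian interference channel when an unknown set of users works for the adversary. Transmitters have one antenna, receivers have $N<K$ antennas, and all gains are real, constant and globally known. The adversary owns $E$ external antennas and up to $t$ transmitter-receiver pairs. Up to $b\le t$ of its transmitters send arbitrary signals. For almost all gains, the sum secure d.o.f. is
$$K\left(\frac1{N-b}+\frac{K-t}{K-t-Nt-E}\right)^{-1}$$
if $b<N$ and $Nt+E<K-t$, and zero otherwise. Two thresholds follow for $E=0$. Single-antenna networks tolerate $t$ passively corrupted pairs at positive d.o.f. exactly when $K>2t$. With the best choice of $N$, $t\ge1$ fully malicious pairs can be tolerated exactly when $K\ge(t+1)^2$. The scheme needs no keys and has zero leakage. Each transmitter sends polynomials in the channel gains together with their derivatives. Secrecy then reduces any attack to an additive error that the receivers can detect.

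## 1 Introduction

Information-theoretic security over noisy channels originates in the wiretap channel [1], [2]. The secrecy capacity of its Gaussian version stays bounded as the power grows [3]. Networks can do better by combining cooperative jamming [4] with interference alignment [5], [6]; see [7], [8]. Xie and Ulukus [9] showed that the $K$-user interference channel has sum secure d.o.f. $\frac{K(K-1)}{2K-1}$, whether the eavesdropper is an external node, an unintended receiver, or both. Later work found the full d.o.f. region [10] and the sum d.o.f. with unknown eavesdropper gains [11]. Colluding external eavesdroppers are studied in [12].

These results distrust the receivers but trust every transmitter. In [9], transmitter $i$ supplies the only jamming signal that hides certain sub-messages from receiver $i$. A user is thus asked to blind its own receiver. If the two ends of one pair share what they know, secrecy fails. If one transmitter sends Gaussian noise, every other receiver loses all of its d.o.f. We ask how much secure communication survives when the users themselves cannot be trusted, as is standard in secure multiparty computation [13].

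The closest d.o.f. study that we know is that of Banawan and Ulukus [14], on combating helpers, selfish users in a two-user interference channel, and deviating users in a multiple access wiretap channel. Byzantine users have also been studied on discrete multiple access channels [15]; see the survey [16]. We know of no earlier exact d.o.f. result for the $K$-user channel with corrupted pairs.

Theorem 1 gives the sum secure d.o.f. for every $t$, $b$ and $E$, for $N<K$ and almost all gains. With $t=0$ and $N=E=1$ it gives the value in [9]. With $t=E=0$ it gives the value $\frac{KN}{N+1}$ of [17], [18]. With two antennas per receiver, $E=0$ and one fully malicious pair, it gives $\frac{K(K-3)}{2K-4}$. The linear growth in $K$ obtained by alignment therefore survives a user who eavesdrops and jams at the same time.

The proof has three parts.

1. **Alignment by differentiation.** The scheme of [9] assigns every symbol to a monomial in the gains. Here the jamming must survive the exposure of any $t$ transmitters, which calls for jamming subspaces in general position. We add a derivative to each transmitted polynomial. By the product rule, a direct link then delivers any prescribed linear function of the transmitter's symbols, while all cross links stay aligned.

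2. **Robustness from secrecy.** A receiver does not know whom to null, so it tries every set of $b$ suspects. A wrong guess changes the decoded symbol by an offset that depends only on the adversary's signals. Secrecy makes this offset independent of a check hidden in the symbol, so the error is detected. We use the band-limited shaping of Vatedka, Kashyap and Thangaraj [19] and the manipulation detection code of Cramer et al. [20].

3. **Converse.** We extend the secrecy penalty and role of a helper arguments of [8], [9] to exposed inputs and jammed dimensions.

Theorem 2 shows that hiding is useful even when the messages are not confidential. If $Nt+E<K-t$, each malicious transmitter costs one receive antenna. Against an omniscient adversary it costs two. Jaggi et al. [21] found the analogous distinction in wired network coding.

## 2 System Model, Definitions and the Results

Let $[K]=\{1,\dots,K\}$. An antenna $\alpha$ is either antenna $\nu\in[N]$ of receiver $k$, written $(k,\nu)$, or one of $E$ external antennas. Its output is
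$$Y_\alpha=\sum_{j=1}^K h_{\alpha j}X_j+Z_\alpha, \tag{1}$$
where the noises are i.i.d. standard Gaussian. The gains are real, constant and known to everyone. We call $h_{(k,\nu),k}$ a *direct* gain and all others *cross* gains. We write $Y_k$ for the vector observed by receiver $k$, and $H_{k,C}$ for the matrix of gains from a set $C$ of transmitters to that receiver. Boldface denotes a block of $n$ channel uses.

Transmitter $j$ encodes a uniform message $W_j$ of rate $R_j$ for receiver $j$. It uses private coins and satisfies $\mathbb E\|\mathbf X_j\|^2\le nP$. All messages and coins are independent. There are no shared keys and no feedback.

An *attack* starts with sets $B\subseteq T\subseteq[K]$, where $|B|\le b$ and $|T|\le t$. They are fixed before transmission and unknown to the users in $\bar T=[K]\setminus T$. Let $\mathcal A(T)$ consist of the external antennas and those of the receivers in $T$. The adversary's view $V_T$ consists of its own coins, the messages and coins of $T$, and the outputs at $\mathcal A(T)$. Transmitters outside $B$ run their encoders. Those in $B$ send any causal function of the view that meets the power constraint.

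A rate tuple is achievable if, for every $\epsilon>0$, some code satisfies
$$\max_{k\notin T}\Pr[\hat W_k\ne W_k]\le\epsilon, \tag{2}$$
$$I(W_{\bar T};V_T)\le n\epsilon \tag{3}$$
under every attack. The sum secure d.o.f. $D_{s,\Sigma}$ is the limit, as $P\to\infty$, of the supremum of achievable sum rates divided by $\frac12\log P$. Throughout, we assume
$$K>N\ge1,\qquad 0\le b\le t<K,\qquad E\ge0,$$
and we set $g=K-t$ and $r=K-t-Nt-E$.

**Theorem 1.** *For Lebesgue-almost all gains,*
$$D_{s,\Sigma}=\begin{cases}K\left(\dfrac1{N-b}+\dfrac gr\right)^{-1},& b<N\text{ and } r>0,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{4}$$
*This value is approached by codes with the following further properties.*

*(a) The leakage in (3) is exactly zero.*

*(b) The adversary may use unlimited power. It may also be told, in advance and without noise, the combined contribution of $\bar T$ to each of its antennas.*

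*(c) If any number of the transmitters in $T$ deviate, the leakage remains zero. With probability at least $1-\epsilon$, each receiver in $\bar T$ then either decodes correctly or declares failure.*

**Corollary 1.** *Let $E=0$ and $t\ge1$. For almost all gains:*

*(i) If $N=1$ and $b=0$, then $D_{s,\Sigma}=\frac{K(K-2t)}{2K-3t}$ for $K>2t$, and $D_{s,\Sigma}=0$ otherwise.*

*(ii) If $b=t$, then $D_{s,\Sigma}>0$ for some $N$ if and only if $K\ge(t+1)^2$.*

For (ii), positivity in (4) means $N\ge t+1$ and $K>(N+1)t$. The least demanding choice is $N=t+1$.

Let $D_\Sigma$ be the sum d.o.f. when (3) is dropped. Let $D^{\rm om}_\Sigma$ be the sum d.o.f. when, in addition, $T=B$ and the adversary is *omniscient*. This means that it has unlimited power and knows all messages, coins and noise sequences in advance.

**Theorem 2.** *For almost all gains,*
$$D_\Sigma=\frac{K(N-b)^+}{(N-b)^++1}\quad\text{if } r>0,\qquad\text{and}\qquad D_\Sigma^{\rm om}=\frac{K(N-2b)^+}{(N-2b)^++1}. \tag{5}$$

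## 3 Preliminaries

Logarithms are to base 2. Constants, including those in $O(\cdot)$, never depend on $P$ or $n$.

### 3.1 Reconstruction from Noisy Observations

**Lemma 1.** *Let $\mathbf Y=U\mathbf X+\mathbf Z$ and $\mathbf Y'=U'\mathbf X+\mathbf Z'$, where $U$ has full column rank and the noises are standard Gaussian, independent of each other and of $\mathbf X$. Then $I(\mathbf X;\mathbf Y'|\mathbf Y)=O(n)$. Hence $I(\mathbf X;\mathbf Y')\le I(\mathbf X;\mathbf Y)+O(n)$.*

*Proof.* Let $U^\dagger$ be a left inverse of $U$. Subtracting $U'U^\dagger\mathbf Y$ from $\mathbf Y'$ gives $I(\mathbf X;\mathbf Y'|\mathbf Y)\le h(\mathbf Z'-U'U^\dagger\mathbf Z)-h(\mathbf Z')$. ∎

### 3.2 Real Interference Alignment

**Lemma 2 (Kleinbock and Margulis [22]).** *Let $\xi_1,\dots,\xi_\rho$ be linearly independent real polynomials in several variables. For almost every $x$ and every $\delta>0$, there is $c>0$ such that*
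$$\Big|\sum_i z_i\xi_i(x)\Big|\ge c\,\|z\|_\infty^{-(\rho-1+\delta)}\qquad\text{for all nonzero } z\in\mathbb Z^\rho.$$

This follows from [22, Theorem A], applied to the functions $\xi_i/\xi_1$, $i\ge2$, on the set where $\xi_1\neq0$.

### 3.3 Band-Limited Shaping

Fix a Schwartz probability density $\varphi$ whose Fourier transform $\int\varphi(x)e^{-2\pi ix\xi}dx$ is supported in $[-1,1]$. One example is the normalized square of the transform of a smooth, real, even bump on $[-\frac12,\frac12]$. For $S>1$, put $f(z)=\prod_i\varphi(z_i/S)$. The next lemma adapts the idea of [19].

**Lemma 3.** *Let $\Lambda,M$ be integer matrices and $q$ a positive integer. Let $v$ be an integer vector with $\Lambda v=0$ and $q\|v\|_1<S$. For $\psi(z)=f(z)$ or $\psi(z)=z_i^2f(z)$, the sum over integer vectors*
$$\sigma(y,u)=\sum_{z:\ \Lambda z=y,\ Mz\equiv u\ (\mathrm{mod}\ q)}\psi(z)$$
*satisfies $\sigma(y,u+Mv)=\sigma(y,u)$.*

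### 3.4 Detection of Additive Tampering

Let $q>p+2$ be prime. A *valid word* with data $\omega\in\mathbb F_q^p$ and seed $\kappa\in\mathbb F_q$ is
$$\Big(\kappa,\ \ \kappa^{p+2}+\sum_{i=1}^p\omega_i\kappa^i,\ \ \omega\Big)\in\mathbb F_q^{p+2}. \tag{6}$$
The middle entry is the tag.

**Lemma 4 (Cramer et al. [20]).** *Fix $\omega$ and an offset in $\mathbb F_q^{p+2}$, and let $\kappa$ be uniform. The probability that (6) plus the offset is a valid word with different data is at most $(p+1)/q$.*

Both lemmas are proved in Appendix A.

## 4 Converse for Malicious Users

For almost all gains, every square submatrix of $(h_{\alpha j})$ is nonsingular. We assume this and take $P\ge1$. Fix an achievable rate tuple, and take $\epsilon$ so small that all Fano and leakage terms are $O(n)$. For the input $\mathbf X_j$ produced by encoder $j$, define
$$\tilde{\mathbf X}_j=\mathbf X_j+\tilde{\mathbf Z}_j,\qquad x_j=\tfrac1nI(\mathbf X_j;\tilde{\mathbf X}_j),$$
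where the $\tilde{\mathbf Z}_j$ are fresh standard Gaussian noises. Let $\bar R$ and $\bar x$ be the averages of $R_j$ and $x_j$ over the users.

**Secrecy penalty.** Take $|T|=t$ and $B=\emptyset$. Let $\mathbf Y'$ denote all antenna outputs with the contributions of $T$ removed, and let $\mathbf Y'_{\mathcal A}$ be the part at $\mathcal A(T)$. The adversary can compute $\mathbf Y'_{\mathcal A}$.

Choose $J\subseteq\bar T$ with $|J|=r^+$. The other inputs in $\bar T$ number at most $|\mathcal A(T)|$. Hence $\mathbf O=(\mathbf Y'_{\mathcal A},\tilde{\mathbf X}_J)$ is a noisy image of $\mathbf X_{\bar T}$ under a matrix of full column rank. By Fano's inequality and the independence of $\mathbf X_T$,
$$\begin{aligned}
n\sum_{i\notin T}R_i&\le I(W_{\bar T};\mathbf Y')+O(n)\\
&\le I(W_{\bar T};\mathbf Y'_{\mathcal A})+I(W_{\bar T};\tilde{\mathbf X}_J|\mathbf Y'_{\mathcal A})+I(\mathbf X_{\bar T};\mathbf Y'|\mathbf O)+O(n)\\
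&\le n\sum_{j\in J}x_j+O(n).
\end{aligned}$$
The last step uses (3) for the first term and Lemma 1 for the third. The second term is at most $h(\tilde{\mathbf X}_J)-h(\tilde{\mathbf Z}_J)$. Averaging over $T$ and $J$ gives
$$g\bar R\le r^+\bar x+O(1). \tag{7}$$
The same computation with $T=\emptyset$ and $\mathbf O=\tilde{\mathbf X}_{[K]}$ does not use (3). It gives
$$\bar R\le\bar x+O(1). \tag{8}$$

**Role of the helpers.** Let $k\notin C$ and $|C|=N-L$, where $0\le L\le N$. Write $\mathbf Y^\perp_{k,C}$ for the projection of $\mathbf Y_k$ onto the orthogonal complement of the columns of $H_{k,C}$, in orthonormal coordinates. It has $L$ dimensions per channel use and does not involve $\mathbf X_C$.

**Lemma 5.** *Fix $L$. If $nR_k\le I(W_k;\mathbf Y^\perp_{k,C})+O(n)$ for all such $k$ and $C$, then*
$$\bar R+L\bar x\le \tfrac L2\log P+O(1). \tag{9}$$

*Proof.* Take any $k$ and any $J\not\ni k$ with $|J|=L$. Since $K>N$, we can choose $C$ disjoint from $J\cup\{k\}$. Let $J'=[K]\setminus(C\cup J)$, which contains $k$. The power constraint and the chain rule give
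$$\tfrac{nL}2\log P+O(n)\ge I(\mathbf X_{J'};\mathbf Y^\perp_{k,C})+I(\mathbf X_J;\mathbf Y^\perp_{k,C}|\mathbf X_{J'}).$$
The first term is at least $nR_k-O(n)$. As $H_{k,C\cup J}$ is invertible, so is the projected channel from $J$. By Lemma 1 and independence, the second term is at least $n\sum_{j\in J}x_j-O(n)$. Average over $k$ and $J$. ∎

Now put $L=(N-b)^+$ and $T=B=C$, and let these transmitters send i.i.d. $\mathcal N(0,P)$ signals. Let $\mathbf Y^\parallel$ be the component of $\mathbf Y_k$ along the columns of $H_{k,C}$. Its differential entropy is at most $\frac{n|C|}2\log P+O(n)$. Given $W_k$, the other inputs and the noise, its entropy is still at least $\frac{n|C|}2\log P-O(n)$. Therefore $I(W_k;\mathbf Y^\parallel|\mathbf Y^\perp_{k,C})=O(n)$, and Fano's inequality gives the hypothesis of Lemma 5.

If $b\ge N$ or $r\le0$, then (9) or (7) shows that $\bar R=O(1)$. Otherwise, eliminating $\bar x$ gives
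$$\bar R\left(\frac1{N-b}+\frac gr\right)\le\tfrac12\log P+O(1).$$
This is the converse for Theorem 1. Using (8) in place of (7) gives the converse for $D_\Sigma$.

## 5 Converse for an Omniscient Adversary

Put $L=(N-2b)^+$. Fix $k$ and $C\not\ni k$ with $|C|=N-L$, and partition $C$ into sets $B_1,B_2$ of size at most $b$. With no attack, decompose the output of receiver $k$ as $\mathbf V_1+\mathbf V_2+\mathbf V_\perp$. Here $\mathbf V_i$ lies along the columns of $H_{k,B_i}$, and $\mathbf V_\perp$ is orthogonal to both spans.

Let $(W_k',\mathbf V_1',\mathbf V_2')$ be a conditionally independent copy of $(W_k,\mathbf V_1,\mathbf V_2)$ given $\mathbf V_\perp$. The observation
$$\mathbf V_1'+\mathbf V_2+\mathbf V_\perp$$
can be produced by two attacks.

1. The unprimed variables are real. The set $B_1$ samples the primed ones and adds $\mathbf V_1'-\mathbf V_1$.
2. The primed variables are real. The set $B_2$ samples the unprimed ones and adds $\mathbf V_2-\mathbf V_2'$.

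The joint law of all these variables is the same in both cases. By (2), the decoder's output equals $W_k$ with probability at least $1-\epsilon$, and likewise equals $W_k'$. Hence $\Pr[W_k'\ne W_k]\le2\epsilon$.

Since $W_k'$ is generated from $\mathbf V_\perp$ alone, Fano's inequality gives the hypothesis of Lemma 5. Combining (8) and (9) yields $D^{\rm om}_\Sigma\le KL/(L+1)$.

## 6 Achievability

We treat the gains as indeterminates and substitute their values only when forming real signals. Let $\mathcal P$ be the ring of integer polynomials in the gains. Let $\mathcal P_s$ be the subgroup of polynomials of total degree at most $s$. We identify $\mathcal P_s$ with $\mathbb Z^{\mu_s}$ through coefficients. Since $\mu_s$ is a polynomial in $s$, we have $\mu_{s+i}/\mu_s\to1$ for each fixed $i$.

### 6.1 Background

Consider $K=3$, $N=t=1$ and $b=E=0$, where the target is $\frac13$ d.o.f. per user. Transmitter $j$ holds a pair of polynomials $a_j\in\mathcal P_s^2$. Its message is carried by $F_ja_j$, where
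$$F_1=(1,0),\qquad F_2=(0,1),\qquad F_3=(1,1).$$
The remaining freedom in $a_j$ is jamming.

Suppose that receiver $k$ could be given exactly the three polynomials
$$\Big(\sum_jh_{kj}a_j,\ \ F_ka_k\Big). \tag{10}$$
One of the three carries its message. A corrupted pair, say pair 3, learns only $h_{31}a_1+h_{32}a_2$ about the others. For any $z\in\mathcal P^2$, this sum is unchanged when $(h_{32}z,-h_{31}z)$ is added to $(a_1,a_2)$. Any two of the $F_j$ are linearly independent, so such changes can alter either message while fixing the other.

The three jamming directions $\ker F_j$ cannot all be coordinate axes of one plane. So, instead of assigning them separate monomials, we obtain (10) by sending
$$X_j\ \propto\ \theta^{\mathsf T}a_j-\eta\sum_kF_k\frac{\partial a_j}{\partial h_{kk}},$$
with generic $\theta\in\mathbb R^2$ and $\eta\in\mathbb R$. Multiplication by a cross gain commutes with these derivatives. Multiplication by $h_{jj}$ leaves the extra term $\eta F_ja_j$.

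### 6.2 General Achievable Scheme via Differentiation

We first choose the message matrices.

**Lemma 6.** *Let $r\ge1$. There are integer $r\times g$ matrices $F_1^0,\dots,F_K^0$, an integer $e\ge0$ and a nonzero $\Delta\in\mathcal P_e$ with the following property. For every $T$ with $|T|\le t$, every $i\notin T$ and every standard unit vector $w\in\mathbb Z^r$, there are $v_j\in\mathcal P_e^g$, $j\notin T$, such that*
$$\sum_{j\notin T}h_{\alpha j}v_j=0\ \ (\alpha\in\mathcal A(T)),\qquad F_i^0v_i=\Delta w,\qquad F_j^0v_j=0\ \ (j\ne i). \tag{11}$$

*Proof.* First let $|T|=t$, so that $|\mathcal A(T)|=g-r$. The system (11) has $g^2$ unknowns and $(g-r)g+gr=g^2$ equations. Call its matrix $\Gamma_T$. We claim that $\det\Gamma_T$ is a nonzero polynomial in the gains and the entries of the $F^0_j$.

Label both the users in $\bar T$ and the $g$ coordinates by $\mathbb Z_g$. Let $F_j^0$ select coordinates $j,\dots,j+r-1$. Each coordinate is then selected by exactly $r$ users. In a kernel vector, these $r$ users have zero in that coordinate. The entries of the other $g-r$ users solve a square homogeneous system whose coefficients are distinct indeterminates, so they vanish too. This proves the claim.

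The product of $\det\Gamma_T$ over all $T$ of size $t$ is therefore nonzero. Choose integer matrices $F_j^0$ for which it remains a nonzero polynomial in the gains, and call that polynomial $\Delta$. Cramer's rule gives polynomial solutions of (11). Let $e$ bound their degrees and that of $\Delta$.

If $|T|<t$, enlarge $T$ to a set of size $t$ that avoids $i$, and extend the solution by zero. ∎

We use three designs. In each, $F_j$ has size $\ell\times m$. Only cases with positive d.o.f. need a scheme, so $L\ge1$.

| Design | Goal | $L$ | $F_j$ | $(\ell,m)$ |
|---|---|---|---|---|
| I | $D_{s,\Sigma}$ | $N-b$ | $F_j^0$ | $(r,g)$ |
| II | $D_\Sigma$ | $N-b$ | $\mathrm{diag}(F_j^0,I_d)$ | $(r+d,g+d)$ |
| III | $D^{\rm om}_\Sigma$ | $N-2b$ | $1$ | $(1,1)$ |

Here $d$ is a large integer. In Design III we take $\Delta=1$ and $e=0$.

**Signal map.** Write $a\in\mathcal P^{Lm}$ in blocks $a^{(1)},\dots,a^{(L)}\in\mathcal P^m$. Introduce new variables $\theta=(\theta_1,\dots,\theta_{Lm})$ and $\eta=(\eta_1,\dots,\eta_\ell)$. For $w\in\mathcal P^\ell$, define
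$$\mathcal Da=\sum_{k=1}^K\sum_{\nu=1}^LF_k\frac{\partial a^{(\nu)}}{\partial h_{(k,\nu),k}},\qquad \Phi(a,w)=\theta^{\mathsf T}a+\eta^{\mathsf T}(w-\mathcal Da). \tag{12}$$
The map $\Phi$ is additive. As a map into polynomials it is injective: the coefficients of $\theta$ give $a$, and those of $\eta$ then give $w$.

For $\nu\le L$, the product rule gives $\mathcal D(h_{(j,\nu),j}a)=h_{(j,\nu),j}\mathcal Da+F_ja^{(\nu)}$. Multiplication by any other gain commutes with $\mathcal D$. Hence
$$h_{\alpha j}\Phi(a,0)=\begin{cases}\Phi(h_{\alpha j}a,\ F_ja^{(\nu)}),&\alpha=(j,\nu),\ \nu\le L,\\ \Phi(h_{\alpha j}a,\ 0),&\text{otherwise.}\end{cases} \tag{13}$$
Moreover, for every integer polynomial $\pi$ in the cross gains,
$$\pi\,\Phi(a,w)=\Phi(\pi a,\pi w). \tag{14}$$

**Symbols.** Fix a large $s>e$. Multiplication by $\Delta$ is injective from $\mathcal P_{s-e}$ to $\mathcal P_s$, so it has a rational left inverse. Clearing denominators gives an integer-linear map $Q:\mathcal P_s\to\mathcal P_{s-e}$ and an integer $\lambda\ne0$ with $Q(\Delta y)=\lambda y$ for all $y\in\mathcal P_{s-e}$. For $a\in\mathcal P_s^{Lm}$, put
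$$M_ja=\big(QF_ja^{(\nu)}\big)_{\nu\le L}\in\mathbb Z^{p+2},\qquad p=L\ell\mu_{s-e}-2,$$
where $Q$ acts entrywise. Coordinates of $M_ja$ that come from rows of $F_j^0$ are called *hidden*. In Design I all coordinates are hidden. Also put
$$\Lambda_T(a_j)_{j\notin T}=\Big(\sum_{j\notin T}h_{\alpha j}a_j\Big)_{\alpha\in\mathcal A(T)}.$$

These maps have two properties.

**(P1)** For each $T$ and each hidden coordinate of a user outside $T$, some integer vector in $\ker\Lambda_T$ is sent by $\bigoplus_{j\notin T}M_j$ to $\lambda$ times the unit vector of that coordinate.

**(P2)** For each $j$, the image of $M_j$ contains $\lambda$ times every standard unit vector.

For (P1), multiply a solution of (11) by a monomial of degree at most $s-e$, and place it in block $\nu$. This also gives (P2) for hidden coordinates. For the other coordinates, place $\Delta$ times a monomial in the identity part of $F_j$.

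Let the constant $c_1$ exceed the $\ell_1$ norms of the finitely many vectors just constructed.

**Encoding.** Fix $\delta\in(0,1)$. Choose a prime $q$ between $P^{(1-\delta)/(2\rho)}$ and twice that number, where
$$\rho=Lm\,\mu_{s+N-L+1}+\ell\mu_s. \tag{15}$$
Set $S=c_1q$ and $\beta=1/\log P$. We take $P$ so large that $q>\max(|\lambda|,p+2)$. Transmitter $j$ proceeds as follows.

1. It maps its message to a word of an outer code of length $n$ over $\mathbb F_q^p$, with minimum distance above $2\beta n$. The greedy construction gives such a code with at least $2^{-n}q^{p(1-2\beta)n}$ words.
2. In each channel use, it forms the valid word $u_j$ in (6) from the current data and a fresh uniform seed. In Designs I and II, the seed and tag are placed in hidden coordinates.
3. Independently in each channel use, it draws $a_j\in\mathcal P_s^{Lm}$ with probability proportional to $f(a_j)\mathbf 1\{M_ja_j\equiv u_j \pmod q\}$.
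4. It sends $X_j=\gamma\Phi(a_j,0)$, where $\gamma=c_2\sqrt P/S$.

The constant $c_2$ and the real values of $\theta,\eta$ are chosen below.

### 6.3 Performance Analysis

**Power.** Apply Lemma 3 with $\Lambda=0$ and the vectors in (P2). Since $\lambda$ is invertible modulo $q$, the normalizing sum in step 3 is the same for every $u_j$. In particular, it is positive.

For the same reason, the conditional second moment of each coefficient of $a_j$ does not depend on $u_j$. It therefore equals the second moment under the unrestricted weights $f$. By Poisson summation, this is $S^2\int x^2\varphi(x)dx$. As $\Phi(a_j,0)$ is a fixed linear form in these coefficients, a small constant $c_2>0$ meets the power constraint.

**Secrecy in Designs I and II.** Every link from $\bar T$ to $\mathcal A(T)$ is a cross link. By (13), the contribution of $\bar T$ to an antenna $\alpha\in\mathcal A(T)$ is
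$$\gamma\,\Phi\Big(\sum_{j\notin T}h_{\alpha j}a_j,\ 0\Big).$$
Give the adversary an *enhanced view*, consisting of its own coins and antenna noises, the messages and coins of $T$, and $\Lambda_T(a_j)_{j\notin T}$ for all $n$ channel uses. Under any strategy, including those in Theorem 1(b) and (c), its inputs and its actual view are functions of the enhanced view.

Given the words $u=(u_j)_{j\notin T}$, the probability that $\Lambda_T$ takes the value $y$ is $\sigma(y,u)$, with $\psi=f$, divided by a normalizer that does not depend on $u$. By Lemma 3 and (P1), this probability does not depend on the hidden coordinates of $u$. The draws in different channel uses are conditionally independent, so the same holds for the whole block.

In Design I, the enhanced view is thus independent of $W_{\bar T}$, and the leakage is zero. In both designs we also obtain:

**(S)** Given all messages and the enhanced view, the seeds of the users in $\bar T$ are independent and uniform.

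**Nulling.** Fix a receiver $k\notin T$. For each $C\not\ni k$ with $|C|=N-L$, and each $\nu\le L$, the receiver forms a square matrix from rows $\nu,L+1,\dots,N$ of $[\,Y_k\ \ H_{k,C}\,]$. Let $Y^C_\nu$ be its determinant.

This is a linear function of $Y_k$ in which the inputs of $C$ cancel. Its coefficients are polynomials of degree $N-L$ in the cross gains. The coefficient of $Y_{(k,\nu)}$ is the nonzero minor $\pi_C$ formed by the last $N-L$ rows of $H_{k,C}$, with $\pi_\emptyset=1$. By (13) and (14),
$$Y^C_\nu=\gamma\,\Psi_C\big(y_\nu^C,\ F_ka_k^{(\nu)}\big)+\zeta^C_\nu+Z^C_\nu,\qquad \Psi_C(y,w):=\Phi(y,\pi_Cw). \tag{16}$$
Here $y_\nu^C\in\mathcal P^{Lm}_{s+N-L+1}$ is an integer-linear function of $(a_j)_{j\notin B}$, and $Z_\nu^C$ is Gaussian with constant variance. The term $\zeta_\nu^C$ depends only on the inputs of $B$. It vanishes when $B\subseteq C$.

Call a channel use *regular* if $\|a_j\|_\infty\le S\log P$ for all $j\notin B$, and $|Z^C_\nu|\le\log P$ for all $C$ and $\nu$. Given the words $u_j$, these events are independent over time. By Markov's inequality for second moments, each fails with probability $O(1/\log^2P)$. In a regular use, the argument of $\Psi_C$ in (16) has sup norm at most $\Omega=c_3S\log P$, for a constant $c_3$.

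**Minimum distance.** The map $\Psi_C$ is injective from $\mathcal P^{Lm}_{s+N-L+1}\times\mathcal P_s^\ell\cong\mathbb Z^\rho$ to integer polynomials in $(h,\theta,\eta)$. The images of a basis are thus linearly independent over $\mathbb Q$. Having rational coefficients, they are also independent over $\mathbb R$.

By Lemma 2 and Fubini's theorem, for almost all gains we can fix $\theta,\eta$ so that the bound of that lemma holds for every $k$ and $C$. There are countably many choices of $s$ and $d$, so one null set of gains covers them all. For nonzero $z\in\mathbb Z^\rho$ with $\|z\|_\infty\le4\Omega$, and for large $P$,
$$|\gamma\Psi_C(z)|\ge\frac{c\sqrt P}{S^{\rho+\delta}(\log P)^\rho}\ge\frac{c'P^{\delta/4}}{(\log P)^\rho}>4\log P. \tag{17}$$
The middle step uses $(1-\delta)(1+\delta/\rho)\le1-\delta/2$, which holds because $\rho\ge2$.

**Candidates.** For each $C$ and $\nu$, the receiver looks for an integer vector $(\hat y_\nu,\hat w_\nu)$ of sup norm at most $\Omega$ with
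$$|Y^C_\nu-\gamma\Psi_C(\hat y_\nu,\hat w_\nu)|\le\log P.$$
By (17) there is at most one. If the search succeeds for every $\nu$, the *candidate* of $C$ is $\hat u^C=(Q\hat w_\nu)_{\nu\le L}\bmod q$.

**Lemma 7.** *There are offsets $\chi^C\in\mathbb F_q^{p+2}$, depending only on the current inputs of $B$, such that in a regular channel use every existing candidate equals $u_k+\chi^C$. If the use is regular and $B\subseteq C$, then the candidate of $C$ exists and equals $u_k$.*

*Proof.* By (17), at most one $z_\nu\in\mathbb Z^\rho$ satisfies
$$\|z_\nu\|_\infty\le2\Omega,\qquad|\gamma\Psi_C(z_\nu)-\zeta_\nu^C|\le2\log P. \tag{18}$$
Put $z_\nu=0$ if none does. Then $z_\nu$ depends on $\zeta^C_\nu$ alone. Obtain $\chi^C$ by applying $Q$ to the $w$-parts of $z_1,\dots,z_L$ and reducing modulo $q$.

In a regular use, the decoded vector minus the true vector satisfies (18), so this difference is $z_\nu$. If $B\subseteq C$, then $\zeta_\nu^C=0$ and the true vector passes the search. ∎

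**Inner decoding in Designs I and II.** The receiver keeps the candidates that are valid words. If at least one remains and all carry the same data, it outputs that data. Otherwise it outputs an erasure.

Call a channel use *forged* if some $u_k+\chi^C$ is valid and has wrong data. Condition on all messages and the enhanced view. This fixes the data and all offsets for the whole block. By (S) and Lemma 4, forgeries are then independent over time, each with probability at most
$$\binom{K-1}{b}\frac{p+1}q.$$

In a regular, unforged use, the output is correct or erased, whatever the size of $B\subseteq T$. If $|B|\le b$, some $C$ contains $B$, so the output is correct.

**Inner decoding in Design III.** Here $|C|=2b$, the tag is ignored, and no use is called forged. The receiver looks for a set $B'\not\ni k$ of size $b$ such that every $C\supseteq B'$ has a candidate and all these candidates agree. It outputs the data of the common candidate, or an erasure if there is no such $B'$.

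In a regular use, every $B'\supseteq B$ passes this test. For any $B'$ that passes, some $C$ contains $B\cup B'$, so the common candidate is $u_k$. The output is therefore correct for all values of the adversary's inputs.

**Outer decoding.** For large $P$, the two probability bounds for irregular and forged uses are each at most $\beta/4$. Apply Hoeffding's inequality to the two counts separately. With probability tending to one as $n\to\infty$, uniformly over attacks, at most $\beta n$ uses are irregular or forged. Assume this event.

The receiver returns the outer codeword that agrees with the inner outputs in at least $(1-\beta)n$ positions. It declares failure if there is none. A wrong codeword differs from the true one in more than $2\beta n$ positions. More than $\beta n$ of these are regular and unforged, so it is rejected. If $|B|\le b$, the true codeword is accepted. This proves (2), and completes the proof of properties (a)–(c) for Design I.

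**Rate.** Each user achieves the rate $(1-2\beta)p\log q-1$. As $P\to\infty$, its d.o.f. is
$$(1-\delta)\,\frac{L\ell\mu_{s-e}-2}{Lm\,\mu_{s+N-L+1}+\ell\mu_s}.$$
Letting $s\to\infty$ and $\delta\to0$ gives $\left(\frac1L+\frac m\ell\right)^{-1}$.

Design I has $m/\ell=g/r$, which gives (4). Design II has $m/\ell\to1$ as $d\to\infty$, and Design III has $m/\ell=1$. These give (5). Together with Sections 4 and 5, this proves Theorems 1 and 2. ∎

## 7 Conclusion

We determined the sum secure d.o.f. of the interference channel with corrupted pairs, for single-antenna transmitters, $N<K$ receive antennas and almost all gains. Formula (4) separates the two effects of corruption. Jamming removes $b$ dimensions at each receiver, and eavesdropping makes only a fraction $r/g$ of the transmitted symbols available for messages. Receive antennas help against the first effect and worsen the second, which produces the threshold $K\ge(t+1)^2$. We have not treated the full d.o.f. region, multi-antenna transmitters or imperfect channel knowledge.

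## Appendix A: Proofs of Lemmas 3 and 4

*Lemma 3.* Assume $v\ne0$ and fix $z$. The function $x\mapsto\psi(z+xv)$ is Schwartz. Its Fourier transform is supported in
$$[-\|v\|_1/S,\ \|v\|_1/S]\subset(-1/q,1/q),$$
because supports add under products and a polynomial factor does not enlarge them. By Poisson summation, $\sum_{k\in\mathbb Z}\psi(z+(x+qk)v)$ does not depend on $x$. Hence the sum of $\psi$ over a coset of $q\mathbb Zv$ is unchanged by translation by $v$.

The set defining $\sigma(y,u)$ is a disjoint union of such cosets. Its translate by $v$ is the set defining $\sigma(y,u+Mv)$. ∎

*Lemma 4.* Let the offset be $(\kappa_0,\tau_0,\omega')$ with $\omega'\ne0$. The shifted word is valid only if
$$(\kappa+\kappa_0)^{p+2}-\kappa^{p+2}+\sum_{i=1}^p\big[(\omega_i+\omega'_i)(\kappa+\kappa_0)^i-\omega_i\kappa^i\big]=\tau_0.$$
If $\kappa_0\ne0$, the left side has degree $p+1$ in $\kappa$, with leading coefficient $(p+2)\kappa_0$. If $\kappa_0=0$, it is the nonconstant polynomial $\sum_i\omega_i'\kappa^i$. In either case there are at most $p+1$ solutions. ∎
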